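# Unlearning Graph Classifiers Node by Node: Analyticity of the Wavelets Determines the Cost

Claude

*Autonomous unpublished manuscript*

## Abstract

Pan, Chien and Milenkovic unlearn nodes from a classifier built on the graph scattering transform (GST) by taking Newton steps, and they retrain when the accumulated residual bound exceeds a budget. Their worst-case analysis allows every node removal to move the embedding by a constant. We ask which wavelets allow this to happen repeatedly while one graph is being deleted. For $g$-node graphs of maximum degree $D$, we show that the worst-case accumulated residual bound is proportional to the worst-case quadratic variation of the embedding, and that this variation is governed by analyticity. It is bounded in $g$ for every $D$ if and only if all wavelet kernels are entire. It has a growth exponent below one for every $D$ if and only if they are real-analytic. If their common strip of analyticity has half-width $\tau$, the exponent is $1-\Theta(\tau/D)$ as $D\to\infty$, with absolute constants. For monic cubic and Itersine wavelets the variation is $g/(\log g)^{\Theta(1)}$, already on simple graphs of maximum degree four.

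## 1. Introduction

A graph classifier trained on social data must accommodate users who withdraw. When a community dissolves, its members leave one at a time, so a single training graph can generate as many removal requests as it has nodes. The relevant cost of unlearning is then that of the whole sequence.

Pan, Chien and Milenkovic [1] proposed the GST as an embedding for such classifiers. For $n$ training graphs with $g$ nodes each, they bound the gradient residual by $O(1/(ng))$ for a feature removal, but only by $O(1/n)$ for a node removal. They remark that the available stability estimate for node removal does not improve with $g$. Summed over all $ng$ nodes, their bound is $O(g)$, and it depends on the wavelets only through the frame constant.

One removal can clearly have a large effect, for instance at the center of a star. However, each node can be removed only once, so one might expect a graph to run out of influential nodes. Whether it does depends on the wavelets.

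**Our contributions.** Let $Q_D(g)$ be the largest possible sum of squared changes of the embedding along a removal sequence, on graphs with at most $g$ nodes and maximum degree at most $D$. We prove the following.

| Wavelet kernels | Behavior of $Q_D(g)$ |
|---|---|
| All entire (polynomial, heat, Gaussian) | bounded, for every $D$ |
| Strip of analyticity of half-width $0<\tau<\infty$ | growth exponent $1-\Theta(\tau/D)$ as $D\to\infty$ |
| Not all real-analytic, even if $C^\infty$ | growth exponent $1$ for all large $D$ |
| Monic cubic or Itersine | $g/(\log g)^{\Theta(1)}$ for every $D\ge4$ |

We also show that the procedure of [1] spends $\Theta(Q_D(g))$ of its residual budget in the worst case. With entire kernels, a constant noise level therefore serves every request without retraining. With the first two wavelet families listed in [1], the same noise level can require $g/\mathrm{polylog}(g)$ retrainings. Our main work is the lower bound, which turns the inapproximability of a kernel by polynomials into a hard removal sequence.

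## 2. Related Works

**Certified and sequential unlearning.** The Newton mechanism and its residual accounting are due to Guo et al. [2]. They were extended to linear graph propagation in [3, 4] and to GSTs in [1]. Recent work studies error accumulation under sequential deletion of unstructured records [5, 6]. There each record changes once, whereas a graph embedding changes with every node removed.

**Stability of scattering transforms.** The estimates in [7, 8, 9] compare the embeddings of two graphs in terms of the size of the perturbation. They do not exploit a nested sequence of graphs. To our knowledge, no characterization of the kernels that are stable along such sequences was known.

**Dynamic PageRank.** The closest lower bounds are those of Lofgren [10] and Jayaram et al. [11]. The latter steer probability mass through a directed tree, one leaf at a time, into two alternating sinks. Our construction has this overall layout. Theirs concerns PageRank and relies on directed parallel edges and degree normalization. Ours must handle an arbitrary kernel on simple undirected graphs of bounded degree, and it steers by cancellation.

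**Matrix functions and interference.** Montanaro and Shao [12] use tridiagonal matrices to convert approximate degree into query lower bounds for static matrix functions. We also borrow the reduction of a tree to a weighted path [13], confinement by destructive interference [14], the transparency of paired defects at a resonant energy [15], and 2-lifts of signed graphs [16]. Our upper bound uses the $K$-method of interpolation [17].

## 3. Preliminaries

The norm $\|\cdot\|$ is the Euclidean or operator norm. The letters $c,C$ denote positive constants that may change between occurrences. Graphs are simple and undirected. As in the analysis of [1], the shift $\mathbf S$ is the adjacency matrix and the features satisfy $\mathbf x\in[-1,1]^g$.

**Graph embedding via GST.** Fix $L\ge2$ and locally Lipschitz kernels $h_1,\dots,h_J:\mathbb R\to\mathbb R$. For paths $p=(j_1,\dots,j_l)$ with $0\le l<L$, define
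$$\mathbf x_\emptyset=\mathbf x,\qquad \mathbf x_{(p,j)}=|h_j(\mathbf S)\mathbf x_p|,\qquad \phi_p=\tfrac1g\mathbf 1^T\mathbf x_p .$$
The embedding is $\mathbf z=(\phi_p)_p$. On graphs of maximum degree at most $D$ we have $\|\mathbf z\|\le F$, where $F^2=\sum_{l<L}B^{2l}$ and $B^2=\max_{|\xi|\le D}\sum_jh_j(\xi)^2$.

Let $\tau\in[0,\infty]$ be the supremum of those $r$ for which every kernel extends holomorphically to $\{|\operatorname{Im}\omega|<r\}$, with $\tau=0$ if there is no such strip.

**Removal requests.** A feature removal zeroes one entry of $\mathbf x$. A node removal also zeroes the corresponding row and column of $\mathbf S$. The normalization $1/g$ stays fixed. We ignore requests that change nothing, so a sequence has length $m\le2g$.

A sequence produces embeddings $\mathbf z_0,\dots,\mathbf z_m$, and we call $\|\mathbf z_t-\mathbf z_{t-1}\|$ its *jumps*. Define
$$Q_D(g)=\sup\sum_{t=1}^m\|\mathbf z_t-\mathbf z_{t-1}\|^2,\qquad \theta_D=\limsup_{g\to\infty}\frac{\log Q_D(g)}{\log g}.$$
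The supremum ranges over graphs with at most $g$ nodes and maximum degree at most $D$, all features, and all sequences. The function $Q_D(g)$ is nondecreasing in both arguments, and $1\le Q_D(g)\le8F^2g$.

**The unlearning procedure.** We consider Algorithm 2 of [1] with logistic loss $\ell$ and labels $y_i=\pm1$. Training minimizes
$$L_{\mathbf b}(\mathbf w,\mathcal D)=\sum_{i=1}^n\ell(\mathbf w^T\mathbf z^{(i)},y_i)+\frac{\lambda n}2\|\mathbf w\|^2+\mathbf b^T\mathbf w,\qquad \mathbf b\sim\mathcal N(0,\alpha^2\mathbf I).$$
Suppose a request changes $\mathcal D$ to $\mathcal D'$, with data matrix $\mathbf Z'$. The procedure computes $\Delta=\nabla L_{\mathbf b}(\mathbf w,\mathcal D)-\nabla L_{\mathbf b}(\mathbf w,\mathcal D')$ and $\mathbf H=\nabla^2L_{\mathbf b}(\mathbf w,\mathcal D')$. It then adds the *charge*
$$\chi=\gamma_2F\,\|\mathbf Z'\|\,\|\mathbf H^{-1}\Delta\|\,\|\mathbf Z'\mathbf H^{-1}\Delta\|,\qquad\gamma_2=\tfrac14,$$
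to a counter $\beta$. If $\beta$ exceeds $\beta_{\max}=\alpha\epsilon/\sqrt{2\log(1.5/\delta)}$, where $(\epsilon,\delta)$ are the certification parameters, it retrains and resets $\beta$. Otherwise it replaces $\mathbf w$ by $\mathbf w+\mathbf H^{-1}\Delta$.

**Polynomial approximation.** We use the following classical facts [18]. Here $I$ is an interval of half-length $s$ and $P$ has degree at most $d$.

- *Jackson.* A $\Lambda$-Lipschitz function on $I$ is uniformly within $C\Lambda s/d$ of a polynomial of degree at most $d$.
- *Markov and Nikolskii.* On $I$, we have $\|P'\|_\infty\le d^2s^{-1}\|P\|_\infty$ and $\|P\|_\infty\le(d+1)(2s)^{-1/2}\|P\|_{L^2}$.
- *Chebyshev.* For real $|\xi|\ge1$, we have $|P(\xi)|\le(2|\xi|)^d\max_{[-1,1]}|P|$.
- *Bernstein.* A function holomorphic near the filled ellipse with foci $\pm1$ and semiminor axis $r$ has $d$-th Chebyshev coefficient $O(e^{-d\operatorname{arsinh}r})$. Conversely, a function whose uniform approximation error on $I$ decays geometrically in $d$ is real-analytic on $I$.

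## 4. Unlearning Graph Classifiers Node by Node

We first show that $Q_D$ is the quantity that the procedure pays for.

**Theorem 4.1.** *Fix the kernels, $L$, $D$ and $\lambda>0$. There are constants $c,C$ such that the following holds for all sufficiently large $n$ and $g$, in every run whose noise vectors all satisfy $\|\mathbf b\|+\beta_{\max}\le\lambda n/(4F)$.*

*(a) For any $n$ training graphs with at most $g$ nodes and maximum degree at most $D$, and any requests, the charges sum to at most $CQ_D(g)$. There are at most $CQ_D(g)/\beta_{\max}$ retrainings.*

*(b) For some such training set and requests, the charges sum to at least $cQ_D(g)$. There are at least $cQ_D(g)/(\beta_{\max}+C/n)-1$ retrainings.*

The proof is in Appendix A. For fixed $\alpha,\epsilon,\delta$, a union bound over the at most $2ng+1$ noise vectors shows that the noise condition fails with probability $O(ng\,e^{-cn^2})$.

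Next we bound the jumps. Expand $h_j(D\xi)=\sum_{d\ge0}c_{j,d}T_d(\xi)$ in Chebyshev polynomials. For $0<a\le1$, put
$$B_a=\sum_{j,d}|c_{j,d}|(1+\sqrt2)^{ad},\qquad F_a=\sum_{l<L}B_a^l .$$

**Theorem 4.2.** *If $B_a<\infty$, then along any removal sequence on any graph of maximum degree at most $D$, the $r$ largest jumps sum to at most $(2r)^{1-a}F_a$. Moreover:*

*(a) $\theta_D\le\max\{0,1-2\tau/D\}$, and $Q_D$ is bounded if $D<2\tau$.*

*(b) If all kernels are real-analytic on $[-D,D]$, then $\theta_D<1$.*

*(c) In all cases, $Q_D(g)=O(g/\log^2g)$.*

The proof is in Appendix B. It treats the whole history of a node as one signal and measures it in a norm that the absolute value does not increase. For this reason the exponent does not deteriorate with the depth $L$.

Our main result is that part (a) is sharp up to an absolute constant, for every filter bank.

**Theorem 4.3.** *There is an absolute constant $C_*$ such that, for all kernels and all $L\ge2$,*
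$$2\tau\le\liminf_{D\to\infty}D(1-\theta_D)\le\limsup_{D\to\infty}D(1-\theta_D)\le C_*\tau .$$

The key idea is a graph in which a few removals redirect the signal along the next of $2^k$ routes, each of length $O(k)$. A further removal decides whether the route ends in a wide or a narrow structure. The two endings give the signal the same spectral measure, but the absolute value in the GST distinguishes them. The resulting gap is controlled from below by the error of approximating the kernel with polynomials of degree $O(k)$. Small quadratic variation thus forces fast approximation, which forces analyticity. The construction is in Appendix C and the proof is in Appendix D.

A singularity on the real axis is already costly at a fixed degree. We say that $h$ has a *knot* at $\xi_0$ if, for some $r\ge1$, it is $C^{r+1}$ on closed intervals immediately to the left and right of $\xi_0$, and its one-sided $r$-th derivatives at $\xi_0$ differ.

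**Theorem 4.4.** *Let $\kappa\ge1$ be an integer, $D\ge4\kappa$ and $|\xi_0|<2\kappa$.*

*(a) If some kernel is not real-analytic at $\xi_0$, then $\theta_D=1$.*

*(b) If some kernel has a knot at $\xi_0$, then $Q_D(g)\ge g/(\log g)^C$ for all large $g$.*

Theorems 4.2–4.4 combine into a characterization.

**Corollary 4.5.** *The function $Q_D$ is bounded for every $D$ if and only if all kernels are entire. Otherwise $\theta_D\to1$ as $D\to\infty$. Furthermore, $\theta_D<1$ for every $D$ if and only if all kernels are real-analytic on $\mathbb R$.*

**Growing degrees.** Some restriction on the graphs is necessary, even for Gaussian kernels.

**Theorem 4.6.** *If some kernel is bounded, globally Lipschitz and nonconstant, then $Q_{D(g)}(g)\ge g/(\log g)^C$ for all large $g$, where $D(g)=4(\log_2g)^4$.*

Theorems 4.4 and 4.6 are proved in Appendix E.

## 5. Discussion

**Commonly used wavelets.** The monic cubic kernel of [1, Appendix E] has one-sided derivatives $1$ and $2$ at $\xi=1$. The first Itersine kernel behaves like $\frac{\pi^3}2(\xi-\frac12)^2$ to the left of $\frac12$ and vanishes to the right. Both therefore have knots in $(-2,2)$. For filter banks containing either kernel, every $D\ge4$ and large $g$,
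$$g/(\log g)^{C}\le Q_D(g)\le Cg/(\log g)^2 .$$
Smoothing the knots does not lower the exponent for large $D$, because no nonzero compactly supported kernel is real-analytic. The rational kernel $1/(1+\xi^2)$ is intermediate, with $\tau=1$.

**Approximating the wavelets.** Polynomial approximations make $Q_D$ bounded, but the bound must be large. In the proof of Theorem 4.4(b), each of $2^k$ stages of $O(1)$ removals moves a first-order coefficient by at least $k^{-C}$. Perturbing the kernel by $\eta$ uniformly on $[-D,D]$ changes that coefficient by at most $\eta$. Take the largest even $k$ with $k^{-C}\ge4\eta$. It follows that, for small $\eta$, every $\eta$-approximation of these wavelets has $\sup_gQ_D(g)\ge\exp(\eta^{-c})$.

**Scope.** Our lower bounds concern worst-case removal orders. They constrain the embedding and the accounting of [1], and do not exclude cheaper mechanisms, such as ones that correct the full gradient as in [5]. We do not treat shifts that are renormalized after each removal, which include the geometric scattering used in the experiments of [1]. The optimal constants in Theorem 4.3 remain open.

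## 6. Conclusion

Frame bounds and smoothness do not determine the cost of unlearning a scattering classifier node by node. On bounded-degree graphs, that cost is bounded for every degree bound exactly when the kernels are entire. Otherwise its growth exponent approaches one at a rate set by the strip of analyticity.

## A. Proof of Theorem 4.1

As in [1, 2], a step $\mathbf v=\mathbf H^{-1}\Delta$ satisfies
$$\nabla L_{\mathbf b}(\mathbf w+\mathbf v,\mathcal D')-\nabla L_{\mathbf b}(\mathbf w,\mathcal D)=\int_0^1\big(\nabla^2L_{\mathbf b}(\mathbf w+s\mathbf v,\mathcal D')-\mathbf H\big)\mathbf v\,ds .$$
The integrand is $\mathbf Z'^T\mathbf M_s\mathbf Z'\mathbf v$, with $\mathbf M_s$ diagonal and $\|\mathbf M_s\|\le\gamma_2F\|\mathbf v\|$. So the right side has norm at most $\chi$. Hence $\|\nabla L_{\mathbf b}(\mathbf w,\mathcal D)\|\le\beta\le\beta_{\max}$ before each request.

Compare this gradient with $\nabla L_{\mathbf b}(\mathbf 0,\mathcal D)=\mathbf b-\frac12\sum_iy_i\mathbf z^{(i)}$. Strong convexity and the noise condition give
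$$F\|\mathbf w\|\le\frac14+\frac{F}{2\lambda n}\Big\|\sum_iy_i\mathbf z^{(i)}\Big\|\le C.\tag{1}$$
If the request changes $\mathbf z$ to $\mathbf z'$, then
$$\Delta=\ell'(\mathbf w^T\mathbf z,y)(\mathbf z-\mathbf z')+\big(\ell'(\mathbf w^T\mathbf z,y)-\ell'(\mathbf w^T\mathbf z',y)\big)\mathbf z'.\tag{2}$$
The last term has norm at most $\frac14F\|\mathbf w\|\|\mathbf z-\mathbf z'\|$. We also have $\|\mathbf Z'\|\le F\sqrt n$ and $\lambda n\mathbf I\preceq\mathbf H\preceq(\lambda+F^2/4)n\mathbf I$.

**(a)** These estimates give $\chi\le C\|\mathbf z-\mathbf z'\|^2/n$. Summing over the requests of each graph, and then over the $n$ graphs, gives $CQ_D(g)$. Each retraining consumes more than $\beta_{\max}$ of the total.

**(b)** Let $\eta=\min\{1/2,\lambda/(2F^2)\}$, and choose $n'\in[\eta n/2,\eta n]$ with $n-n'$ even. Take $n'$ copies of a graph and sequence with quadratic variation at least $Q_D(g)/2$.

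Let $\mathcal Z$ be the span of all embeddings of graphs of maximum degree at most $D$. Fix finitely many such graphs whose embeddings form a basis of $\mathcal Z$. Fill the other $n-n'$ positions with these graphs, as evenly as possible, in identical pairs with opposite labels. They receive no requests.

The pairs cancel in (1), so $F\|\mathbf w\|\le1/2$. Thus $|\ell'|\ge1/(1+e^{1/2})>3/8$, and (2) gives $\|\Delta\|\ge\frac14\|\mathbf z-\mathbf z'\|$. The pairs also ensure that $\|\mathbf Z'\mathbf v\|\ge c\sqrt n\|\mathbf v\|$ for $\mathbf v\in\mathcal Z$. Since $\Delta\in\mathcal Z$ and $\mathbf H$ preserves $\mathcal Z$,
$$\chi\ge cn\|\mathbf H^{-1}\Delta\|^2\ge c\|\mathbf z-\mathbf z'\|^2/n .$$
The charges therefore sum to at least $cQ_D(g)$. Each charge is at most $C/n$, so at most $\beta_{\max}+C/n$ accumulates between resets. ∎

## B. Proof of Theorem 4.2

Fix a removal sequence $(\mathbf S_t,\mathbf x_t)_{t=0}^m$. For a trajectory $Y=(\mathbf y_0,\dots,\mathbf y_m)$ in $\mathbb R^g$, define the vector $\operatorname{var}Y=|\mathbf y_m|+\sum_t|\mathbf y_t-\mathbf y_{t-1}|$, with entrywise absolute values. Put
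$$\|Y\|_{\max}=g^{-1/2}\max_t\|\mathbf y_t\|,\qquad\|Y\|_{\rm var}=g^{-1/2}\|\operatorname{var}Y\|,$$
$$K(s,Y)=\inf_{Y'}\big(\|Y-Y'\|_{\max}+s\|Y'\|_{\rm var}\big),\qquad\|Y\|_{(a)}=\sup_{s>0}s^{-a}K(s,Y).$$
The last expression is a norm. We follow it through the GST.

*Input.* Each feature is constant until it is zeroed. So $X=(\mathbf x_t)_t$ satisfies $K(s,X)\le\min\{1,s\}$, and $\|X\|_{(a)}\le1$.

*Filters.* Let $\mathcal SY=(\mathbf S_t\mathbf y_t)_t$. Zeroing a scalar sequence from some time onward does not increase its var, by the triangle inequality. Entry $v$ of $\mathcal SY$ is a sum of such truncated sequences, one for each original neighbor of $v$. Hence $\operatorname{var}(\mathcal SY)\le\mathbf S_0\operatorname{var}Y$ entrywise, and $\mathcal S/D$ is a contraction for $\|\cdot\|_{\rm var}$.

By the Chebyshev recurrence, $T_d(\mathcal S/D)$ has norm at most $(1+\sqrt2)^d$ for $\|\cdot\|_{\rm var}$. It has norm at most $1$ for $\|\cdot\|_{\max}$, since $\|\mathbf S_t\|\le D$. Therefore
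$$K\big(s,T_d(\mathcal S/D)Y\big)\le K\big((1+\sqrt2)^ds,Y\big).$$
Summing the Chebyshev series gives $\sum_j\|h_j(\mathcal S)Y\|_{(a)}\le B_a\|Y\|_{(a)}$.

*Nonlinearity.* Using $|Y'|$ as a competitor shows that $K(s,|Y|)\le K(s,Y)$.

*Averaging.* For any set $\mathcal T$ of $r$ times and any $Y'$,
$$\sum_{t\in\mathcal T}\tfrac1g\big|\mathbf 1^T(\mathbf y_t-\mathbf y_{t-1})\big|\le2r\|Y-Y'\|_{\max}+\|Y'\|_{\rm var}.$$
The infimum of the right side is $2rK(1/(2r),Y)\le(2r)^{1-a}\|Y\|_{(a)}$. Summing over scattering paths proves the first assertion. In particular, the $r$-th largest jump is at most $2F_ar^{-a}$, so
$$Q_D(g)\le4F_a^2\sum_{r\le2g}r^{-2a}.\tag{3}$$

**(a)** Suppose $0<a\le1$ and $a<a'<\tau/D$. Bernstein's theorem gives $c_{j,d}=O(e^{-d\operatorname{arsinh}a'})$. By concavity, $\operatorname{arsinh}a'>a\operatorname{arsinh}1=a\log(1+\sqrt2)$. Thus $B_a<\infty$, and (3) gives both claims. The case $\tau=0$ is trivial.

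**(b)** Geometric decay of the coefficients gives $B_a<\infty$ for some $a>0$, and (3) applies.

**(c)** Replace the kernels by Jackson approximants of degree $d$. Every embedding changes by $O(1/d)$, and the new kernels have $B_1\le C3^d$. Hence $Q_D(g)\le Cg/d^2+C9^{dL}$. Take $d=\lfloor\log g/(5L)\rfloor$. ∎

## C. The Lower-Bound Construction

Fix a kernel $h$, integers $\kappa,q,M\ge1$ and an even integer $k\ge2$. Put
$$f(\xi)=h(\kappa\xi),\qquad N=(8q+2)k+1 .$$
We first build a signed graph with node set $V$ and signed adjacency matrix $\mathbf W$. Edges have sign $+1$ unless stated otherwise.

**Switches and routers.** A *wire* joins two nodes through one intermediate node. A *diamond* joins them through two parallel intermediate nodes.

A *switch* with entrance $v$ has two nodes $o,o'$, each adjacent to $v$ and to two further nodes $v_0,v_1$. The edge $o'v_1$ has sign $-1$. The switch continues along two branches:

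- From $v_0$, a series of $q-1$ diamonds and then $q$ wires leads to exit $0$.
- From $v_1$, a series of $q-1$ wires and then $q$ diamonds leads to exit $1$.

To *flip* the switch is to remove $o'$ and $v_0$.

A *router* is a complete binary tree of switches with $k$ levels, in which the exits of one level are the entrances of the next. Its root is the first entrance. Its leaves are the last exits, labeled by $\sigma\in\{0,1\}^k$. The router is *set to $\sigma$* if the $i$-th switch on the way to leaf $\sigma$ is flipped exactly when $\sigma_i=1$.

**The signed graph.** Take three routers, called input, plus and minus. Join each leaf $\sigma$ of the input router to the corresponding leaves $\sigma^+$ and $\sigma^-$ of the other two. Attach the following structures at the three roots:

- *Input:* a complete binary tree of depth $k$. The signal $\mathbf x$ is the indicator of its $2^k$ leaves.
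- *Plus:* a complete binary tree of depth $k$, with a path of $M$ further nodes at every leaf.
- *Minus:* a series of $k/2$ diamonds, followed by one path of $M$ further nodes.

All degrees are at most $4$, and $|V|\le C(q+M)2^k$.

**Lemma C.1.** *Suppose that all three routers are set to $\sigma$, that $\sigma^+$ and $\sigma^-$ are present, and that all earlier removals were flips or removals of other router leaves. Obtain $\mathbf W^+$ by removing $\sigma^-$, and $\mathbf W^-$ by removing $\sigma^+$. For each sign there are unit vectors $\psi_0^\pm,\dots,\psi^\pm_{N+M}$ with disjoint supports such that $\mathbf x=2^{k/2}\psi_0^\pm$ and*
$$\mathbf W^\pm\psi_i^\pm=b_i\psi_{i-1}^\pm+b_{i+1}\psi_{i+1}^\pm,\tag{4}$$
*where out-of-range terms are omitted. The weights $b_i\in\{1,\sqrt2\}$ are the same for both signs, and $b_i=1$ for $i>N$. Moreover, $\|\psi_i^+\|_1-\|\psi_i^-\|_1$ is nonnegative for all $i$ and equals $2^{k/2}-1$ for $i\ge N$.*

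*Proof.* Take the normalized indicators of the successive layers along the following route. It starts at the leaves of the input tree and climbs to the root. It descends the input router to $\sigma$, crosses to $\sigma^\pm$, and climbs that router. It ends by traversing the structure attached to that router's root.

Each step in a binary tree has weight $\sqrt2$. A diamond contributes weights $\sqrt2,\sqrt2$ and a wire contributes $1,1$. The crossing edge and the path edges have weight $1$.

In an unflipped switch the first layers are $\{v\},\{o,o'\},\{v_0\}$. The contributions at $v_1$ cancel:
$$\mathbf W^\pm(\mathbf e_o+\mathbf e_{o'})=2\mathbf e_v+2\mathbf e_{v_0}.$$
So these layers act as a diamond. In a flipped switch, the layers $\{v\},\{o\},\{v_1\}$ form a wire. In either state and either direction, a switch therefore contributes a run of $2q$ weights $1$ and a run of $2q$ weights $\sqrt2$, in some order.

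The nodes $v_1$ of the unflipped switches are the only surviving nodes off the route that are adjacent to it. This proves (4).

The final paths begin after $k+4qk+1+4qk+k=N$ steps. The two routes have equal layer sizes until the last root. At distance $j\ge1$ beyond it, the plus layer has $2^{\min\{j,k\}}$ nodes. The minus layer has at most two nodes, and exactly one if $j\ge k$. Since $\|\psi_i^\pm\|_1$ is the square root of the layer size, the last claim follows. ∎

Let $\mathbf A_\sigma$ be the semi-infinite symmetric tridiagonal matrix with zero diagonal and off-diagonal entries $b_1,\dots,b_N,1,1,\dots$. Let $\mu_\sigma$ be its spectral measure at $\mathbf e_0$. This is a probability measure supported in $[-3,3]$, and it does not depend on $M$. Define
$$E_k=\min_\sigma\ \min_{\deg P<N}\|f-P\|_{L^2(\mu_\sigma)} .$$

**Proposition C.2.** *Let $\Lambda\ge1$ be a Lipschitz constant of $f$ on $[-3,3]$, and let $0<E\le\min\{1,E_k\}$. There is a simple graph with maximum degree at most $4\kappa$ and at most $C\kappa q\Lambda2^k/E$ nodes, together with features and a sequence of $2^k$ removal stages, with the following property. Each stage removes at most $14\kappa$ nodes and moves the first-order coefficient of $h$ by at least $cE^2/(q\Lambda)$. Consequently,*
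$$Q_{4\kappa}\big(C\kappa q\Lambda2^k/E\big)\ge\frac{c\,2^kE^4}{\kappa q^2\Lambda^2}.\tag{5}$$
*The constants are absolute.*

*Proof.* Choose $M=\lceil C\Lambda/E\rceil$ so that some polynomial $P_M$ of degree at most $M$ is within $E/4$ of $f$ on $[-3,3]$.

*The gap.* Fix $\sigma$. Let $\mathbf A$ be the restriction of $\mathbf A_\sigma$ to indices $0,\dots,N+M$, and write $f(\mathbf A)\mathbf e_0=\sum_ia_i\mathbf e_i$. The vectors $P(\mathbf A)\mathbf e_0$ with $\deg P<N$ fill the span of $\mathbf e_0,\dots,\mathbf e_{N-1}$. Polynomials of degree at most $N+M$ in $\mathbf A$ and in $\mathbf A_\sigma$ agree on $\mathbf e_0$. Thus
$$\Big(\sum_{i\ge N}a_i^2\Big)^{1/2}=\min_{\deg P<N}\|(f-P)(\mathbf A)\mathbf e_0\|\ge\min_{\deg P<N}\|P_M-P\|_{L^2(\mu_\sigma)}-\frac E4\ge\frac E2 .$$
By Lemma C.1, $\|f(\mathbf W^\pm)\mathbf x\|_1=2^{k/2}\sum_i|a_i|\,\|\psi_i^\pm\|_1$. Therefore
$$\frac{\|f(\mathbf W^+)\mathbf x\|_1-\|f(\mathbf W^-)\mathbf x\|_1}{|V|}\ge\frac{2^{k/2}(2^{k/2}-1)E}{2|V|}\ge\frac{cE^2}{q\Lambda}.\tag{6}$$

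*Removing the signs.* Form a graph on $V\times\{\pm1\}\times\{1,\dots,\kappa\}$ by joining $(v,s,j)$ to $(v',s',j')$ whenever $\mathbf W_{vv'}=ss'$. It is simple and has maximum degree at most $4\kappa$. For $\mathbf y\in\mathbb R^V$, put $\hat{\mathbf y}(v,s,j)=s\,\mathbf y(v)$. The adjacency matrix of this graph satisfies $\mathbf S\hat{\mathbf y}=\kappa\,\widehat{\mathbf W\mathbf y}$.

With features $\hat{\mathbf x}$, the first-order coefficient of $h$ is therefore $\|f(\mathbf W)\mathbf x\|_1/|V|$. This identity persists if we implement the removal of $v$ by removing its $2\kappa$ copies.

*The sequence.* Visit the labels $\sigma$ in lexicographic order. Initially all routers are set to $0\cdots0$. To pass from $\pi01\cdots1$ to $\pi10\cdots0$, flip the switch at prefix $\pi$ in each router. This suffices because the switches below its exit $1$ are still untouched.

Complete the stage for $\sigma$ by removing one of $\sigma^+,\sigma^-$. By (6), one of the two choices leaves the coefficient at least half the gap away from its value before the stage, and we make that choice. Each stage removes at most seven nodes of $V$, hence at most $14\kappa$ nodes of the simple graph. The Cauchy–Schwarz inequality within each stage gives (5). ∎

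For fixed $\kappa,q$ and $u>0$, substitute $E=e^{-uk}$ into (5). This yields
$$E_k\ge e^{-uk}\text{ for infinitely many even }k\quad\Longrightarrow\quad\theta_{4\kappa}\ge\frac{\log2-4u}{\log2+u}\ge1-8u.\tag{7}$$
It remains to bound $\mu_\sigma$ from below, uniformly over the routes.

**Lemma C.3.**

*(a) For $q=1$, there are absolute constants $c>0$ and $C_0\in\mathbb N$ such that $d\mu_\sigma\ge c(1+\xi^2)^{-2C_0k}d\xi$ on $[-1,1]$, for all $k$ and $\sigma$.*

*(b) Fix $\xi_1\in(-2,2)$. For each integer $\nu\ge1$ there is $q\le\nu^2$ such that, for all $k$ and $\sigma$, we have $d\mu_\sigma\ge ce^{-Ck/\nu}d\xi$ on $I_\nu=[\xi_1-c\nu^{-3},\xi_1+c\nu^{-3}]$. The constants depend only on $\xi_1$.*

*Proof.* Define $p_{-1}=0$, $p_0=1$ and $b_{i+1}p_{i+1}=\xi p_i-b_ip_{i-1}$. We begin with a standard estimate (cf. [19]):
$$d\mu_\sigma\ge\frac{\sqrt{4-\xi^2}}{4\pi\,(p_N^2+p_{N+1}^2)}\,d\xi\quad\text{on }(-2,2).\tag{8}$$
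To verify it, let $\omega=\zeta+\zeta^{-1}$ with $\operatorname{Im}\omega>0$ and $|\zeta|<1$. Put $\mathbf r=(\mathbf A_\sigma-\omega)^{-1}\mathbf e_0$. Square summability forces $r_{i+1}=\zeta r_i$ for $i\ge N$.

The Wronskian $b_{i+1}(r_{i+1}p_i(\omega)-r_ip_{i+1}(\omega))$ is independent of $i$ and equals $1$ at $i=0$. Hence $r_N=1/(\zeta p_N(\omega)-p_{N+1}(\omega))$. Also
$$\operatorname{Im}r_0=\operatorname{Im}\omega\,\|\mathbf r\|^2\ge\frac{\operatorname{Im}\omega}{1-|\zeta|^2}|r_N|^2\ge|\operatorname{Im}\zeta|\,|r_N|^2 .$$
As $\omega\to\xi\in(-2,2)$ we have $|\operatorname{Im}\zeta|\to\frac12\sqrt{4-\xi^2}$, and Stieltjes inversion gives (8).

Next, the matrix
$$\mathbf R_b(\xi)=\begin{pmatrix}\xi/b&-1/b\\ b&0\end{pmatrix},\qquad b=b_{i+1},$$
maps $(p_i,b_ip_{i-1})^T$ to $(p_{i+1},b_{i+1}p_i)^T$. Put $\mathbf X=\mathbf R_1^{2q}$ and $\mathbf Y=\mathbf R_{\sqrt2}^{2q}$. The weights found in Lemma C.1 give
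$$(p_{N+1},p_N)^T=\mathbf R_1\mathbf R_{\sqrt2}^k\,\Pi'\,\mathbf R_1\,\Pi\,\mathbf R_{\sqrt2}^k\,(1,0)^T,$$
where each of $\Pi,\Pi'$ is a product of $k$ factors from $\{\mathbf{XY},\mathbf{YX}\}$.

For $|\xi|<2$, both matrices $\mathbf R_b$ have distinct eigenvalues $e^{\pm\mathrm i\vartheta_b}$, where $2\cos\vartheta_b=\xi/b$. All their powers are thus bounded, uniformly on compact subsets of $(-2,2)$. By (8), it suffices to bound $\Pi$ and $\Pi'$.

**(a)** Direct multiplication gives
$$\mathbf R_b^2=\begin{pmatrix}\xi^2/b^2-1&-\xi/b^2\\ \xi&-1\end{pmatrix}.$$
Both $\mathbf{XY}$ and $\mathbf{YX}$ therefore equal
$$\mathbf I+\xi\begin{pmatrix}0&3/2\\-2&0\end{pmatrix}+O(\xi^2).$$
The matrix multiplying $\xi$ is skew-adjoint for the Euclidean norm $(4y_1^2+3y_2^2)^{1/2}$. In that norm, each factor has operator norm at most $1+C\xi^2$ for $|\xi|\le1$. Thus $\|\Pi\|\|\Pi'\|\le C(1+\xi^2)^{C_0k}$ for a suitable integer $C_0$.

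**(b)** By Dirichlet's simultaneous approximation theorem, there is $1\le q\le\nu^2$ such that both numbers $q\vartheta_b(\xi_1)/\pi$ are within $1/\nu$ of integers. So $\mathbf X(\xi_1)$ and $\mathbf Y(\xi_1)$ are within $C/\nu$ of $\mathbf I$.

Telescoping, together with the boundedness of the powers, gives
$$\|\mathbf R_b(\xi)^{2q}-\mathbf R_b(\xi_1)^{2q}\|\le Cq|\xi-\xi_1|\le C/\nu\quad\text{on }I_\nu .$$
Hence $\|\Pi\|\|\Pi'\|\le(1+C/\nu)^{4k}$ on $I_\nu$. ∎

## D. Proof of Theorem 4.3

We need a weighted form of Bernstein's inverse theorem. Put $C_1=C_0+21$.

**Lemma D.1.** *Let $q=1$ and $0<u\le1$. Suppose that $E_k\le e^{-uk}$ for all large even $k$. Then $f$ extends holomorphically from $\Omega\cap\mathbb R$ to*
$$\Omega=\{\xi+\mathrm iy:\ \xi^2<u/(2C_1),\ |y|<u/(6C_1)\}.$$

*Proof.* By Lemma C.3(a), there are real polynomials $P_k$ of degree at most $10k$ with
$$\|(f-P_k)(1+\xi^2)^{-C_0k}\|_{L^2[-1,1]}\le Ce^{-uk}.\tag{9}$$
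Put $k'=k+2$ and $U_k=P_{k'}-P_k$. Since the weight decreases with $k$,
$$\|U_k(1+\xi^2)^{-C_0k'}\|_{L^2[-1,1]}\le Ce^{-uk}.$$
In particular, $\|U_k\|_{L^2[-1,1]}\le C2^{C_0k'}e^{-uk}$. For real $|\xi|\ge1$ we have $2\le2|\xi|\le1+\xi^2$. The Nikolskii and Chebyshev inequalities then give
$$|U_k(\xi)|\le(10k'+1)(2|\xi|)^{10k'}\|U_k\|_{L^2[-1,1]}\le Ce^{-uk}(1+\xi^2)^{(C_0+20)k'} .$$

Consider $G(\omega)=U_k(\omega)/(\omega+\mathrm i)^{2C_1k'}$. This rational function has no poles in the closed upper half-plane and vanishes at infinity. The preceding bounds give $\|G\|_{L^2(\mathbb R)}\le Ce^{-uk}$. By Cauchy's formula and the Cauchy–Schwarz inequality, $|G(\xi+\mathrm iy)|\le Cy^{-1/2}e^{-uk}$ for $y>0$.

Since $U_k$ has real coefficients, it follows that for $0<|y|\le1$,
$$|U_k(\xi+\mathrm iy)|\le C|y|^{-1/2}e^{-uk}\big(\xi^2+(1+|y|)^2\big)^{C_1k'}\le C|y|^{-1/2}e^{-uk+C_1k'(\xi^2+3|y|)} .$$
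On $\Omega$ we have $C_1(\xi^2+3|y|)<u$, and $|y|^{-1/2}$ is locally integrable. So $\sum_kU_k$, taken over large even $k$, converges in $L^1_{\rm loc}(\Omega)$. By the mean value property it converges locally uniformly. Thus $P_k$ has a holomorphic limit on $\Omega$.

On $\Omega\cap\mathbb R$ we have $(1+\xi^2)^{C_0k}\le e^{uk/2}$, so (9) identifies the limit there as $f$. ∎

The first inequality of Theorem 4.3 follows from Theorem 4.2(a), which gives $D(1-\theta_D)\ge\min\{D,2\tau\}$.

For the last inequality, assume $\tau<\infty$ and fix $\tau'>\tau$. There are a kernel $h$ and a number $R$ such that $h$ does not extend holomorphically from $(-R,R)$ to the rectangle $\{|\operatorname{Re}\omega|<R,\ |\operatorname{Im}\omega|<\tau'\}$. Otherwise the identity theorem would extend every kernel to the strip of half-width $\tau'$.

Set $u=6C_1\tau'/\kappa$. The rectangle $\kappa\Omega$ has half-height $\tau'$ and half-width $\sqrt{3\tau'\kappa}$. For large $\kappa$, this half-width exceeds $R$ and $u\le1$. Lemma D.1 then forces $E_k>e^{-uk}$ for infinitely many even $k$. By (7),
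$$1-\theta_{4\kappa}\le48C_1\tau'/\kappa .$$
Take $\kappa=\lfloor D/4\rfloor$ and use $\theta_D\ge\theta_{4\kappa}$. Letting $D\to\infty$ and then $\tau'\downarrow\tau$ proves the theorem with $C_*=192C_1$. ∎

## E. Proof of Theorems 4.4 and 4.6

In each case, $h$ is the kernel named in the hypothesis. For Theorem 4.4, put $\xi_1=\xi_0/\kappa\in(-2,2)$.

**Theorem 4.4(a).** Fix $\nu$, and take $q$ and $I_\nu$ from Lemma C.3(b). Suppose that for all large even $k$, the function $f$ is within $e^{-k/\nu}$ in $L^2(I_\nu)$ of a polynomial of degree at most $(8q+2)k$. By Nikolskii's inequality, the differences of successive approximants decay geometrically in the uniform norm. Bernstein's theorem then makes $f$ analytic at $\xi_1$, a contradiction.

By Lemma C.3(b), it follows that $E_k\ge e^{-Ck/\nu}$ for infinitely many even $k$, with $C$ independent of $\nu$. Now (7) gives $\theta_{4\kappa}\ge1-8C/\nu$. Let $\nu\to\infty$. ∎

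**Theorem 4.4(b).** Let $r$ be the first order at which the one-sided derivatives differ. Apply Lemma C.3(b) with $\nu=k$. Then $q\le k^2$, $N\le11k^3$, and $d\mu_\sigma\ge c\,d\xi$ on the interval $I_k$ of half-length $ck^{-3}$.

Let $P$ be the orthogonal projection of $f$ in $L^2(I_k)$ onto the polynomials of degree less than $N$. On $I_k$, Nikolskii's inequality gives $\|P\|_\infty\le N\|f\|_\infty$. Applying Markov's inequality $r+1$ times then gives $\|P^{(r+1)}\|_\infty\le Ck^{9r+12}$.

Consider a subinterval $|\xi-\xi_1|\le s$ of $I_k$. By Taylor's theorem on each side of $\xi_1$,
$$f(\xi)-P(\xi)=c_0(\xi-\xi_1)_+^r+\widetilde P(\xi)+O(k^{9r+12}s^{r+1}),$$
where $c_0\ne0$ is fixed and $\deg\widetilde P\le r$. The function $\xi_+^r$ has positive distance in $L^2[-1,1]$ from the polynomials of degree at most $r$. Rescaling therefore gives
$$\|f-P\|_{L^2(I_k)}\ge s^{r+1/2}\big(c-Ck^{9r+12}s\big).$$
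Choose $s$ to be a small constant multiple of $k^{-9r-12}$. Then $E_k\ge k^{-C}$ for all large even $k$.

By (5), $Q_{4\kappa}(2^kk^C)\ge2^kk^{-C}$ for a possibly larger $C$. Given $g$, take the largest even $k$ with $2^kk^C\le g$ and use monotonicity. ∎

**Theorem 4.6.** Take $q=1$ and $\kappa=k^4$, so that we may take $\Lambda\le Ck^4$. By Lemma C.3(a), $d\mu_\sigma\ge c\,d\xi$ on $I=[-k^{-1/2},k^{-1/2}]$. Let $P$ be the projection of $f$ in $L^2(I)$ onto the polynomials of degree at most $10k$. Since $h$ is bounded, the Nikolskii and Markov inequalities give $\|P'\|_\infty\le Ck^{7/2}$ on $I$.

Choose $R$ so that $h$ is nonconstant on $[-R,R]$. On $[-R/\kappa,R/\kappa]$, the polynomial $P$ is uniformly within $O(k^{-1/2})$ of a constant. On the same interval, $f$ has $L^2$ distance at least $c\kappa^{-1/2}$ from every constant. Hence $E_k\ge ck^{-2}$ for large even $k$.

By (5), $Q_{4k^4}(2^kk^C)\ge2^kk^{-C}$. Given $g$, take the largest even $k$ with $2^kk^C\le g$. Then $4k^4\le D(g)$, and monotonicity completes the proof. ∎
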